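\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hc}{\mathrm{H}_c}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Weil's Bound for Exponents with Few Digits and\\
Asymptotically Independent Pseudo-Random Matrices}
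\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weil's bound for a character sum over a field of $q=p^m$ elements is void once the degree exceeds $\sqrt q$. We extend it to rational functions of bounded degree in a bounded number of arbitrary conjugates $x^{p^k}$. If the least prime factor of $m$ tends to infinity, then either the summand is constant or the sum is at most $q^{1/2+o(1)}$. For unrestricted $m$, where this fails, we obtain a power saving. In particular, for prime $m$, two different binary $m$-sequences of period $n=2^m-1$ related by a decimation with $o(\log m)$ non-zero binary digits have peak cross-correlation $n^{1/2+o(1)}$. The same method shows that distinct pseudo-random matrices of Soloveychik, Xiang, and Tarokh are jointly asymptotically independent for all seeds, provided that their polynomials are related by decimations of bounded weight. Some restriction on the decimations is necessary.
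\end{abstract}

\section{Introduction}
A large symmetric matrix filled with independent random signs has an approximately semicircular spectrum \cite{wigner}. Applications often call for matrices that behave in this way but can be regenerated exactly from a short description. Soloveychik, Xiang, and Tarokh \cite{sxt} built such matrices from the shift register sequences of Golomb \cite{golomb}. Their matrices are circulant, have order $n=2^m-1$, and are specified by a primitive polynomial and a seed. The semicircular law is now known to hold for every choice of seeds \cite{chan}; see \cite{ffkw} for related constructions. Soloveychik and Tarokh \cite{st} studied two such matrices with different non-reciprocal polynomials, and stated that they are asymptotically independent on average over the seeds.

Removing the average leads to a basic difficulty. Two primitive polynomials differ by a decimation $x\mapsto x^d$, so the mixed moments are character sums involving both $x$ and $x^d$. The simplest sum of this kind is the cross-correlation of two $m$-sequences, which has been evaluated for special families of decimations \cite{djkatz}. The general tool is Weil's bound \cite{weil}, and it is void when the degree exceeds the square root of the field size. This happens already for exponents with three binary digits, such as $d=1+2^i+2^j$.

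The closest earlier result is due to Kaufman and Lovett \cite{kl}. For additive characters of polynomials with few monomials, each with an exponent of small digit sum, they proved a power saving that deteriorates quickly with these parameters. They also allow an extra summand of degree almost $\sqrt q$, which our results do not cover. Sum-product methods give small power savings for sparse polynomials under conditions on the exponents \cite{bourgain}. When the exponents are adapted to a subfield, one can descend to that subfield and apply Deligne's theorem \cite{mk}. Hils, Hrushovski, Ye, and Zou \cite{hhyz} counted solutions of equations involving one Frobenius power that is small compared with the field.

In this article we obtain the optimal exponent $1/2$. Consider a mixed character sum over $\F_q$, $q=p^m$, whose arguments have degree at most $D$ in $x^{p^{k_1}},\dots,x^{p^{k_w}}$. Nothing is assumed about the integers $k_1,\dots,k_w$. Theorem \ref{th:weil} shows that for prime $m$ the summand is constant or the sum is at most
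\begin{equation}
\label{eq:intro}
(pDm)^{O(m^{1-1/w})}\sqrt q .
\end{equation}
For fixed $D$ and $w$ it also gives $q^{1/2+o(1)}$ when the least prime factor of $m$ tends to infinity, and a power saving for all $m$. Corollary \ref{cor:cross} applies this to cross-correlation. Theorem \ref{th:ind} then gives joint asymptotic independence, with no averaging, of any fixed number of distinct matrices from \cite{sxt} whose decimations have bounded weight. These are a small fraction of all decimations, but they include the Gold, Kasami, Welch, and Niho exponents of weight at most three.

The proof replaces one variable of huge degree by several variables of small degree, which are permuted cyclically by a root of the Frobenius map. Roots of Frobenius occur in the theory of the Suzuki and Ree groups \cite{dl}, and a cyclic shift composed with Frobenius is used for partial exponential sums in \cite{fw}. Dirichlet approximation is used to shorten sparse parity checks in \cite{bss}. To our knowledge, the new ingredients are the use of a cycle whose length need not divide $m$, and the two cancellation principles of Section \ref{sec:cancel}. The first of them shows that, if the length is coprime to $m$, all the eigenvalues with moduli strictly between $\sqrt q$ and $q$ cancel exactly.

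Section \ref{sec:not} fixes the notation, and Section \ref{sec:constr} recalls the matrices. The general estimate is developed in Section \ref{sec:model}. It is applied to character sums in Section \ref{sec:weil} and to matrices in Section \ref{sec:ind}. Section \ref{sec:ex} examines the hypotheses through examples, and Section \ref{sec:conc} concludes.

\section{Notation}
\label{sec:not}
Throughout, $p$ is a prime, $q=p^m$ with $m\geqslant2$, and $P(m)$ is the least prime factor of $m$. We write $[v]=\{0,\dots,v-1\}$ and denote by $\|y\|$ the distance from $y$ to $\Z$. The normalized trace of a matrix is $\tr$, and the absolute trace of a finite field is $\Tr$. On every field of characteristic $p$ we put $\psi(x)=\exp(2\pi\sqrt{-1}\,\Tr(x)/p)$. For $\kk=(k_1,\dots,k_w)\in\Z^w$ and a vector $x$ over a finite field, set
\begin{equation}
x^{[\kk]}=\big(x^{p^{k_1}},\dots,x^{p^{k_w}}\big),
\end{equation}
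with the powers taken coordinatewise. Sheaves have coefficients in $\overline{\mathbb Q}_\ell\cong\mathbb C$, and cohomology is taken over $\overline\F_p$. The Artin--Schreier and Kummer sheaves are denoted by $\cL_{\psi(f)}$ and $\cL_{\chi(f)}$. An algebraic number has \emph{weight} $g$ relative to $q$ if all its complex conjugates have modulus $q^{g/2}$.

\section{The Pseudo-Random Construction}
\label{sec:constr}
\subsection{Golomb Sequences and Matrices}
In this section $p=2$, $m\geqslant3$, and $n=q-1$. The Golomb sequences of a primitive polynomial of degree $m$ with a root $\alpha$ are $\varphi(i)=\Tr(a\alpha^i)$, where $a\in\F_q^*$ is the seed. The matrix of \cite{sxt} has entries $(-1)^{\varphi(i-j)+\varphi(j-i)}/(2\sqrt n)$, that is,
\begin{equation}
\A(\alpha,a)=\Big\{\frac1{2\sqrt n}\,\psi\big(a(\alpha^{i-j}+\alpha^{j-i})\big)\Big\}_{i,j\in[n]}.
\end{equation}
We call it a \emph{Golomb matrix}. Clearly,
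\begin{equation}
\label{eq:same}
\A(\alpha,a)=\A(\alpha^{-1},a)=\A(\alpha^2,a^2).
\end{equation}
All these matrices are circulant, so they have a common eigenbasis. Let $\beta_t$ be the $t$-th moment of the semicircular law on $[-1,1]$. Sequences of Golomb matrices $\A_1,\dots,\A_L$ are \emph{jointly asymptotically independent} if $\tr(\A_1^{t_1}\cdots\A_L^{t_L})\to\beta_{t_1}\cdots\beta_{t_L}$ for all fixed non-negative integers $t_1,\dots,t_L$.

\subsection{Decimations of Small Weight}
For an integer $r$, let $\wt(r)$ be the least number of terms $\pm2^k$ whose sum is congruent to $r$ modulo $n$.

\begin{definition}
Primitive polynomials $f_1,\dots,f_L$ of degree $m$, not necessarily different, are \emph{$w$-linked} if they have roots $\alpha_1,\dots,\alpha_L$ satisfying
\begin{equation}
\label{eq:link}
\alpha_1^{r_1}=\dots=\alpha_L^{r_L}
\end{equation}
for some integers $r_l$ coprime to $n$ with $\sum_l\wt(r_l)\leqslant w$.
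\end{definition}

Two polynomials related by a decimation $d$ are $(\wt(d)+1)$-linked. Since $\wt(rr')\leqslant\wt(r)\wt(r')$, any fixed number of polynomials obtained from one polynomial by decimations of bounded weight, or by quotients of such decimations, are $w$-linked with bounded $w$.

\section{Cyclic Models}
\label{sec:model}
\subsection{Systems and Their Sums}
We allow several variables, since they are needed for the matrices. A \emph{system} consists of an integer $\nu\geqslant1$, a vector $\kk\in\Z^w$, a possibly trivial character $\chi$ of $\F_q^*$, and polynomials $R_0,\dots,R_3$ over $\F_q$ in $\nu w$ variables of total degree at most $D$, where $D\geqslant1$. Put
\begin{equation}
V=\{R_3=0,\ R_0R_2\neq0\},\qquad \cL=\cL_{\psi(R_1/R_0)}\otimes\cL_{\chi(R_2)} .
\end{equation}
A \emph{lift} of $\kk$ is a vector $\kk'\in\Z^w$ such that $k_b'-k_b$ modulo $m$ does not depend on $b$. For $M\geqslant1$, let $\chi_M$ be the composition of $\chi$ with the norm from $\F_{q^M}$, and define
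\begin{equation}
\label{eq:sum}
S(M,\kk')=\sum_{\substack{x\in\F_{q^M}^{\nu}\\ x^{[\kk']}\in V}}
\psi\Big(\frac{R_1}{R_0}\big(x^{[\kk']}\big)\Big)\,\chi_M\Big(R_2\big(x^{[\kk']}\big)\Big).
\end{equation}
Our aim is to bound $S=S(1,\kk)$. We rely on three known results.
\begin{itemize}
\item[(F1)] \cite[Theorem 1.2.2(b,c)]{var}. Let $X$ be a proper variety over $\F_p$, and let $\Psi$ be the composition of its Frobenius map with an endomorphism defined over $\F_p$. Let $\cG$ be a constructible sheaf on $X_{\overline\F_p}$ with a morphism $\Psi^*\cG\to\cG$. Then the alternating trace on cohomology equals the sum of the traces on the stalks at the fixed points of $\Psi$.
\item[(F2)] \cite[3.3.4]{deligne}. If $\cG$ is pointwise pure of weight zero on a variety over $\F_q$, then every Frobenius eigenvalue on $\Hc^i(\cG)$ has an integer weight not exceeding $i$.
\item[(F3)] \cite[Theorem 12]{betti}, in a weakened form. Let $X\subset\mathbb A^N$ be cut out by $r$ equations. Suppose that these equations and the polynomials $f,G_1,\dots,G_s$ have degree at most $\Delta$, where $r,s,\Delta\geqslant1$. Then the compactly supported cohomology of $\cL_{\psi(f)}\otimes\bigotimes_i\cL_{\chi_i(G_i)}$ on $X\cap\{\prod_iG_i\neq0\}$ has total dimension at most $3(6s\Delta)^{N+r}$.
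\end{itemize}

\subsection{A Root of Frobenius}
Fix $1\leqslant v\leqslant m$ and set $j_i=\lfloor im/v\rfloor$ for $i\in\Z$. Then $j_{i+1}>j_i$ and $j_{i+v}=j_i+m$.

\begin{definition}
A \emph{model} of $S$ of \emph{order} $v$ and \emph{accuracy} $\eta$ is a choice of integers $u_b\in[v]$ and $0\leqslant e_b\leqslant 2\eta m/v+1$, for $b=1,\dots,w$, such that $(j_{u_b}+e_b)_b$ is a lift of $\kk$.
\end{definition}

A model exists whenever
\begin{equation}
\label{eq:dio}
\|v(k_b-k_1)/m\|\leqslant\eta,\qquad b=1,\dots,w.
\end{equation}
Indeed, choose an integer $u$ with $|k_b-k_1-um/v|\leqslant\eta m/v$. Take $e_b=k_b-k_1-j_u+\lfloor\eta m/v\rfloor$, and let $u_b$ be the residue of $u$ modulo $v$. Models of $S(M,\kk')$ are defined in the same way, with $\F_{q^M}$ as the ground field and $mM$ in place of $m$.

Write the points of $\mathbb A^{\nu v}$ as $x=(x_i)_{i\in\Z/v}$ with $x_i\in\mathbb A^\nu$, and define
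\begin{equation}
\Phi(x)_{i+1}=x_i^{p^{j_{i+1}-j_i}},\qquad \pi(x)=\big(x_{u_b}^{p^{e_b}}\big)_{b=1}^w .
\end{equation}
Then $\Phi^h(x)_i=x_{i-h}^{p^{j_i-j_{i-h}}}$. In particular, $\Phi^v$ is the Frobenius map $F$ of $\F_q$. Extend $\cL$ by zero outside $V$, and put
\begin{equation}
\cF=\pi^*\cL,\qquad \cG=\bigotimes_{h\in[v]}(\Phi^h)^*\cF,\qquad Z=\bigcap_{h\in[v]}(\pi\Phi^h)^{-1}(V).
\end{equation}
The sheaf $\cG$ is lisse of rank one on $Z$ and zero elsewhere. Since $V$ is defined over $\F_q$, we have $\Phi^{-1}(Z)=Z$. Applying the Frobenius isomorphism $F^*\cF\to\cF$ to the last factor of $\Phi^*\cG$, and moving that factor to the front, gives an isomorphism
\begin{equation}
\label{eq:iso}
\Phi^*\cG\to\cG .
\end{equation}
Its $v$-th iterate is the Frobenius isomorphism of $\cG$. Thus $\Phi$ acts on $\Hc^*(Z,\cG)$ as a $v$-th root of Frobenius. Let $\theta_1,\dots,\theta_B$ be its eigenvalues, with multiplicities, and let $\varepsilon_i=\pm1$ according as $\theta_i$ occurs in even or odd degree.

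\begin{lemma}
\label{lem:trace}
Let $M\geqslant1$ be coprime to $v$. Define $c_b\in[v]$ by $c_bM\equiv u_b\pmod v$, and set $k_b^{(M)}=j_{c_bM}+e_b$. Then $\kk^{(M)}$ is a lift of $\kk$ and
\begin{equation}
\label{eq:trace}
\sum_{i=1}^B\varepsilon_i\theta_i^M=S(M,\kk^{(M)}).
\end{equation}
The summands on the right are the traces of the $M$-th iterate of (\ref{eq:iso}) at the fixed points of $\Phi^M$ in $Z$. For $M=1$ the sum equals $S$.
\end{lemma}
\begin{proof}
We have $j_{c_bM}\equiv j_{u_b}\pmod m$, so $\kk^{(M)}$ is a lift. Extend $\cG$ by zero to $(\mathbb P^1)^{\nu v}$. The map $\Phi^M$ extends as well. It factors through the Frobenius map of $\F_p$ because $j_{i+1}>j_i$, so (F1) applies.

A point $x$ is fixed by $\Phi^M$ exactly when $x_{cM}=x_0^{p^{j_{cM}}}$ for $0\leqslant c\leqslant v$. As $M$ generates $\Z/v$ and $j_{vM}=mM$, the fixed points in $\mathbb A^{\nu v}$ correspond to the vectors $x_0\in\F_{q^M}^\nu$, and $\pi(x)=x_0^{[\kk^{(M)}]}$. Since $v$ generates $\Z/M$, the list $\Phi^hx$, $h\in[M]$, is a permutation of the list $F^hx$, $h\in[M]$. In particular, $x\in Z$ if and only if $\pi(x)\in V$.

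For such a point, choose a basis in each of the one-dimensional stalks of $\cF$ along its orbit. The $M$-th iterate of (\ref{eq:iso}) uses the map $\cF_{Fy}\to\cF_y$ once for each $y=\Phi^hx$, $h\in[M]$. The product of these scalars is therefore the trace of $F^M$ on $\cF_x$. This is the summand of (\ref{eq:sum}).

Finally, $S(1,\kk')=S$ for every lift $\kk'$, because $x\mapsto x^p$ permutes $\F_q$.
\end{proof}

\begin{lemma}
\label{lem:betti}
There is $C_0\geqslant1$, depending only on $\nu$, such that $B\leqslant(pDv)^{C_0v}q^{C_0\eta}$.
\end{lemma}
\begin{proof}
For all integers $u,h$ we have $j_u-j_{u-h}-j_h\in\{0,1\}$. Hence $\pi\Phi^h$ is the coordinatewise $p^{j_h}$-th power of a monomial map of degree at most $p^2q^{2\eta/v}$. Taking $p^{j_h}$-th roots of the coefficients, we can write
\begin{equation}
R_i\circ\pi\Phi^h=R_{i,h}^{\,p^{j_h}},\qquad \deg R_{i,h}\leqslant\Delta=Dp^2q^{2\eta/v}.
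\end{equation}
The outer powers do not affect zero sets. Also, $\cL_{\psi(f^p)}\cong\cL_{\psi(f)}$ and $\cL_{\chi(f^p)}\cong\cL_{\chi^p(f)}$.

Introduce new variables $y_h$, $h\in[v]$. Then $Z$ is given in $\mathbb A^{(\nu+1)v}$ by the $2v$ equations $R_{3,h}=0$ and $y_hR_{0,h}=1$, together with $\prod_hR_{2,h}\neq0$. The sheaf $\cG$ is the Artin--Schreier sheaf of $\sum_hy_hR_{1,h}$ tensored with Kummer sheaves of the $R_{2,h}$. By (F3), $B\leqslant3(12v\Delta)^{(\nu+3)v}$.
\end{proof}

Together with (F2), these lemmas save at most a factor $q^{1/(2v)}$ from the vanishing of the top cohomology. This is in general smaller than the loss $B$. We need to know that many eigenvalues cancel.

\subsection{Two Cancellation Principles}
\label{sec:cancel}
\begin{lemma}
\label{lem:quant}
Let $\xi$ be a Frobenius eigenvalue of weight $g$ on $\Hc^*(Z,\cG)$. If $v$ does not divide $gm$, then
\begin{equation}
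c_\xi=\sum_{i:\ \theta_i^v=\xi}\varepsilon_i\theta_i=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbb K$ be the set of algebraic numbers $z$ such that $\sigma(\bar z)=\overline{\sigma(z)}$ for every automorphism $\sigma$ of $\overline{\mathbb Q}$. This is a field. It contains every number $z$ of integer weight $g'$, since $\bar z=q^{g'}/z$ and the same identity holds for $\sigma(z)$. Hence it contains the roots of unity, the sums (\ref{eq:sum}), and all the Frobenius eigenvalues.

By Lemma \ref{lem:trace} with $M=1+vN$,
\begin{equation}
\sum_\xi c_\xi\,\xi^N\in\mathbb K,\qquad N=0,1,2,\dots
\end{equation}
Inverting a Vandermonde matrix gives $c_\xi\in\mathbb K$ for every $\xi$.

Suppose that $c_\xi\neq0$, and fix $\theta$ with $\theta^v=\xi$. Then $c_\xi/\theta$ is a non-zero signed sum of roots of unity, so $\theta\in\mathbb K$. For every $\sigma$ we obtain
\begin{equation}
\sigma(\theta\bar\theta)=|\sigma(\theta)|^2=|\sigma(\xi)|^{2/v}=q^{g/v}=\theta\bar\theta .
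\end{equation}
Thus $p^{gm/v}$ is rational, and $v$ divides $gm$.
\end{proof}

The second principle transfers a bound from extension fields to the ground field. It is needed only when $m$ has small prime factors.

\begin{lemma}
\label{lem:transfer}
Let $M_0$ and $N_0$ be coprime positive integers, and let $\Theta>0$. If $\sum_i\varepsilon_i\theta_i^M=O(\Theta^M)$ as $M\to\infty$ with $M\equiv M_0\pmod{N_0}$, then $|\sum_i\varepsilon_i\theta_i|\leqslant B\Theta$.
\end{lemma}
\begin{proof}
Group the $\theta_i$ by the value of $\theta_i^{N_0}$. Within a group, write $\theta_i=\zeta_i\theta$ with $\zeta_i^{N_0}=1$. For $M=M_0+N_0N$ the group contributes $\theta^{M_0}\big(\sum\varepsilon_i\zeta_i^{M_0}\big)\theta^{N_0N}$. By assumption, the generating function in $N$ has no pole of modulus less than $\Theta^{-N_0}$. Hence $\sum\varepsilon_i\zeta_i^{M_0}=0$ for every group with $|\theta|>\Theta$. This number is a Galois conjugate of $\sum\varepsilon_i\zeta_i$, so these groups contribute nothing at $M=1$.
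\end{proof}

The next lemma will select the residue class $M_0$.

\begin{lemma}
\label{lem:torsion}
For every $w$ and $\kappa>0$ there is $v_0$ with the following property. Given $v\geqslant1$ and $y\in(v^{-1}\Z/\Z)^w$, there are $c$ coprime to $v$ and $1\leqslant v'\leqslant v_0$ such that $\|v'cy_b\|<\kappa/v'$ for all $b$.
\end{lemma}
\begin{proof}
Suppose that $(v_i,y^{(i)})$ is a counterexample for $v_0=i$. Let $\mu_i$ be the distribution of $cy^{(i)}$ in $(\mathbb R/\Z)^w$ for a uniform unit $c$ modulo $v_i$. For $z\in\Z^w$, let $o_i(z)$ be the order of $z\cdot y^{(i)}$ in $\mathbb R/\Z$. The Fourier coefficient $\hat\mu_i(z)$ is the mean of the primitive roots of unity of order $o_i(z)$. Their sum is $0$ or $\pm1$, so $\hat\mu_i(z)\to0$ if $o_i(z)\to\infty$.

Pass to a subsequence along which $\mu_i$ converges weakly to some $\mu$ and, for each $z$, the order $o_i(z)$ is bounded or tends to infinity. The $z$ with bounded orders form a subgroup $\Lambda\subset\Z^w$. It is finitely generated, so for some $N\geqslant1$ all the $\mu_i$, and hence $\mu$, are supported on the annihilator $(N\Lambda)^\perp$. Since $\hat\mu$ vanishes outside $\Lambda$, the measure $\mu$ is invariant under $\Lambda^\perp$, which is an open subgroup of $(N\Lambda)^\perp$.

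Torsion points are dense in every closed subgroup of a torus. Therefore the support of $\mu$ contains a torsion point, say of order $v'$. For all large $i$, some $cy^{(i)}$ is at distance less than $\kappa/v'^2$ from it in each coordinate. This is a contradiction once $i\geqslant v'$.
\end{proof}

\subsection{The General Estimate}
\begin{definition}
\label{def:level}
Let $\omega$ be a positive integer. A system has \emph{level below $\omega$} if the following holds for every $M$ coprime to $p(q-1)$, every lift $\kk'$, and every model of $S(M,\kk')$ whose order $v$ is coprime to $M$: all the Frobenius eigenvalues on $\Hc^*(Z,\cG)$ have weight less than $\omega v$ relative to $q^M$.
\end{definition}

\begin{prop}
\label{prop:gen}
Consider a system of level below $\omega$.
\begin{itemize}
\item[(a)] There is $C$, depending only on $\nu$, such that for every integer $H\geqslant1$ with $H^{w-1}<P(m)$,
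\begin{equation}
|S|\leqslant(pDm)^{CH^{w-1}}q^{(\omega-1)/2+C/H}.
\end{equation}
\item[(b)] There are $C'$ and $\delta>0$, depending only on $\nu$ and $w$, such that $|S|\leqslant(pD)^{C'}q^{\omega/2-\delta}$ for every $m$.
\end{itemize}
\end{prop}
\begin{proof}
(a) By Dirichlet's theorem on simultaneous approximation, (\ref{eq:dio}) holds with $\eta=1/H$ for some $v\leqslant H^{w-1}$. Since $v<P(m)$, it is coprime to $m$. By Lemma \ref{lem:trace}, $S=\sum_\xi c_\xi$. By Lemma \ref{lem:quant}, only weights divisible by $v$ contribute. These weights are less than $\omega v$, hence at most $(\omega-1)v$. So $|S|\leqslant Bq^{(\omega-1)/2}$, and Lemma \ref{lem:betti} gives the claim.

(b) Take $v_0$ from Lemma \ref{lem:torsion} with $\kappa=1/(4C_0)$. Put $H=\lceil8C_0v_0\rceil$ and $\delta=1/(8v_0)$. If $m<H^{w-1}$, the trivial bound $|S|\leqslant p^{\nu m}$ suffices. Otherwise, choose a model of order $v\leqslant H^{w-1}$ and accuracy $1/H$. By Lemma \ref{lem:betti},
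\begin{equation}
\label{eq:Bsmall}
B\leqslant(pD)^{C'}q^{\delta}.
\end{equation}

Apply Lemma \ref{lem:torsion} to $y_b=(u_b-u_1)/v$ to get $c$ and $v'$. Let $N_0=vv'p(q-1)$, and choose $M_0$ coprime to $N_0$ with $cM_0\equiv1\pmod v$. Let $M\to\infty$ with $M\equiv M_0\pmod{N_0}$. In Lemma \ref{lem:trace} we then have $c_b\equiv cu_b\pmod v$ and $k_b^{(M)}/(mM)\to c_b/v$. By (\ref{eq:dio}), for large $M$ the sum $S(M,\kk^{(M)})$ has a model of order $v'$ and accuracy $\kappa/v'$.

Definition \ref{def:level} applies to this second model, so its weights are at most $\omega v'-1$. Lemmas \ref{lem:trace} and \ref{lem:betti}, used over $\F_{q^M}$, give
\begin{equation}
|S(M,\kk^{(M)})|\leqslant(pDv')^{C_0v'}\,q^{M/(4v')}\,q^{M(\omega/2-1/(2v'))}=O\big(q^{M(\omega/2-2\delta)}\big).
\end{equation}
By (\ref{eq:trace}), Lemma \ref{lem:transfer} applies to the first model with $\Theta=q^{\omega/2-2\delta}$. Together with (\ref{eq:Bsmall}), this proves (b).
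\end{proof}

The compactness argument in Lemma \ref{lem:torsion} gives no explicit value of $\delta$. Part (a) is effective.

\section{Square-Root Cancellation}
\label{sec:weil}
\begin{theorem}
\label{th:weil}
Let $R_0,R_1,R_2\in\F_q[X_1,\dots,X_w]$ have total degree at most $D$, where $D\geqslant1$. Let $\chi$ be any character of $\F_q^*$, and let $\kk\in\Z^w$ be arbitrary. Suppose that the function
\begin{equation}
\tau(x)=\psi\Big(\frac{R_1(x^{[\kk]})}{R_0(x^{[\kk]})}\Big)\,\chi\big(R_2(x^{[\kk]})\big)
\end{equation}
is not constant on $\Omega=\{x\in\F_q:(R_0R_2)(x^{[\kk]})\neq0\}$.
\begin{itemize}
\item[(a)] With an absolute constant $C$, for every integer $H\geqslant1$ such that $H^{w-1}<P(m)$,
\begin{equation}
\Big|\sum_{x\in\Omega}\tau(x)\Big|\leqslant(pDm)^{CH^{w-1}}q^{1/2+C/H}.
\end{equation}
In particular, the bound (\ref{eq:intro}) holds for prime $m$, and the sum is at most $q^{1/2+o(1)}$ whenever $w=o(\log P(m))$ and $D\leqslant m$.
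\item[(b)] There are $C_w$ and $\delta_w>0$, depending only on $w$, such that for every $m$,
\begin{equation}
\Big|\sum_{x\in\Omega}\tau(x)\Big|\leqslant(pD)^{C_w}q^{1-\delta_w}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Take $\nu=1$ and $R_3=0$. We show that this system has level below $2$. Let $M$, $\kk'$, and a model of order $v$ be as in Definition \ref{def:level}. On $\F_q$, the summand of $S(M,\kk')$ equals $\tau(x^{p^e})^M$ for some fixed $e$. The values of $\tau$ are roots of unity of order dividing $p(q-1)$, which is coprime to $M$. So this summand is not constant.

The set $Z$ is non-empty and open in $\mathbb A^v$, hence smooth and geometrically connected. If $\Hc^{2v}(Z,\cG)\neq0$, then by Poincar\'e duality the rank one sheaf $\cG$ is geometrically constant on $Z$. In that case (\ref{eq:iso}) is multiplication by a single scalar, and all the summands are equal by Lemma \ref{lem:trace}. This is false, so $\Hc^{2v}(Z,\cG)=0$. By (F2), all the weights are less than $2v$.

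Both inequalities now follow from Proposition \ref{prop:gen}. For the two special cases of (a), take $H=\lfloor m^{1/w}\rfloor$ and $H=\lfloor P(m)^{1/(2w)}\rfloor$, respectively.
\end{proof}

\begin{corollary}
\label{cor:cross}
Let $\varphi_1,\varphi_2$ be Golomb sequences of two different $w$-linked primitive polynomials of degree $m$, and let
\begin{equation}
\Gamma=\max_{s\in[n]}\Big|\sum_{i\in[n]}(-1)^{\varphi_1(i+s)+\varphi_2(i)}\Big| .
\end{equation}
If $w=o(\log P(m))$, then $\Gamma=n^{1/2+o(1)}$. For fixed $w$ and arbitrary $m$, $\Gamma=O(n^{1-\delta_w})$.
\end{corollary}
\begin{proof}
By (\ref{eq:link}), there is a primitive element $\gamma$ with $\alpha_1=\gamma^{r_2}$ and $\alpha_2=\gamma^{r_1}$. Each correlation therefore has the form $\sum_{x\neq0}\psi(ax^{r_2}+a'x^{r_1})$. Both powers are Laurent monomials in $w$ conjugates of $x$. Clearing denominators with $R_0=X_1\cdots X_w$ gives $D\leqslant2w$. The summand is not constant, because non-zero sequences with the distinct irreducible characteristic polynomials $f_1$, $f_2$, and $x+1$ are linearly independent. Theorem \ref{th:weil} gives the upper bounds.

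The squares of the $n$ correlations add up to the inner product of the two autocorrelation functions, which is $n^2+n-1$. Hence $\Gamma\geqslant\sqrt n$.
\end{proof}

\section{Asymptotic Independence for All Seeds}
\label{sec:ind}
In this section $p=2$, $m\geqslant3$, and $n=q-1$.

\subsection{Convolution on Tori}
We use the standard properties of perverse sheaves and their weights \cite{bbd}. On a torus $T$, the convolution $K*K'$ is the compactly supported direct image of $K\boxtimes K'$ under multiplication. Let $\delta_c$ be the punctual sheaf at $c$. A \emph{cocharacter} is a homomorphism $\lambda:\Gm\to T$; cocharacters are written additively. The $b$-th power map of $\Gm$ is denoted by $\langle b\rangle$. For $a\neq0$, put $\cN_a=\cL_{\psi(a(x+1/x))}[1]$. This is an irreducible perverse sheaf on $\Gm$, pure of weight one. The following facts are known.
\begin{itemize}
\item[(T1)] \cite[Section 3.7]{gl}. Perverse sheaves on $T$ have non-negative Euler characteristic. Modulo those of Euler characteristic zero, they form a Tannakian category under convolution. Its unit is $\delta_1$, and dimension is the Euler characteristic. On $\Gm$, the irreducible perverse sheaves of Euler characteristic zero are the shifted Kummer sheaves.
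\item[(T2)] \cite[Theorem 14.2]{conv}. The geometric Tannakian group of $\cN_a$ is $SL_2$ in its standard representation, and so is the arithmetic group of $\cN_a(1/2)$. For every multiplicative character $\chi$ of a finite extension, $\Hc^*(\cN_a\otimes\cL_\chi)$ is two-dimensional, concentrated in degree zero, and pure of weight one \cite{weil}.
\item[(T3)] \cite[Theorem 8.2]{conv}. A pure, geometrically irreducible perverse sheaf on $\Gm$ with non-zero Euler characteristic and finite geometric Tannakian group is punctual.
\end{itemize}
For a non-zero cocharacter $\lambda$, the direct image $\lambda_*$ is an exact tensor functor. Let $\cS_k=\cS_{k,a}$ be the irreducible perverse sheaf representing $\Sym^k\cN_a$. Then $\cS_0=\delta_1$. For $k\geqslant1$, the sheaf $\cS_k$ has Euler characteristic $k+1$, so it is not punctual.

\begin{lemma}
\label{lem:conv}
(i) For $\lambda\neq0$, convolution with $\lambda_*\cS_k$ preserves perversity.

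(ii) For $t\geqslant1$, the convolution power $\cN_a^{*t}$ is perverse and pure of weight $t$. Geometrically, it is a direct sum of sheaves $\cS_k$.
\end{lemma}
\begin{proof}
(i) We may assume that $k\geqslant1$ and that the other factor $K$ is irreducible. The map $\mu(x,y)=\lambda(x)y$ from $\Gm\times T$ to $T$ is affine and smooth, with connected fibers of dimension one. So $R\mu_!(\cS_k\boxtimes K)$ lies in perverse degrees $0$ and $1$. Suppose that its part in degree $1$ has an irreducible quotient $K'$. Adjunction gives a non-zero map $\cS_k\boxtimes K\to\mu^*K'[1]$. Both sides are irreducible \cite[4.2.6]{bbd}, so this is an isomorphism.

The right side is invariant under $(x,y)\mapsto(cx,\lambda(c)^{-1}y)$ for every $c\in\overline\F_2^*$. Restricting to $\Gm\times\{y\}$ with $K_y\neq0$, we find $\delta_c*\cS_k\cong\cS_k$. Taking Tannakian determinants gives $c^{k+1}=1$ for every $c$, which is absurd.

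(ii) The complex $K=\cN_a^{*t}$ is perverse by (i), and its weights are at most $t$. Let $W$ be its largest subobject of weights less than $t$. A subscript $\chi$ will denote the twist by $\cL_\chi$. By (T2) and the K\"unneth formula, $\Hc^*(K_\chi)$ is concentrated in degree zero and pure of weight $t$.

A perverse sheaf on $\Gm$ has compactly supported cohomology only in degrees $0$ and $1$. Hence $\Hc^0(W_\chi)$ embeds in $\Hc^0(K_\chi)$, and it vanishes by comparison of weights. The Euler characteristic of $W_\chi$ is non-negative, so it is zero and $\Hc^1(W_\chi)=0$. If $W$ were non-zero, it would have a Kummer quotient by (T1), and $\Hc^1(W_\chi)$ would be non-zero for some $\chi$. So $W=0$. Thus $K$ is pure and geometrically semisimple. It has no Kummer summand, since $\Hc^1(K_\chi)=0$. The decomposition follows from (T2).
\end{proof}

We record the semicircular law in the form that we need:
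\begin{equation}
\label{eq:sc}
\tr\big(\A(\alpha,a)^t\big)=\beta_t+O_t(n^{-1/2}),
\end{equation}
uniformly in $\alpha$ and $a$. Indeed, $(-2\sqrt n)^t\tr(\A^t)$ is the alternating trace of Frobenius on the stalk of $\cN_a^{*t}$ at $1$. By Lemma \ref{lem:conv} and (T2), the part in degree zero has dimension $2^t\beta_t$, and Frobenius acts on it by $q^{t/2}$. The rest has weights less than $t$, and dimension $O_t(1)$ by (F3).

\begin{lemma}
\label{lem:product}
Let $\lambda_1,\dots,\lambda_J$ be non-zero cocharacters of $T$, and let $a_1,\dots,a_J\in\overline\F_2^*$. Suppose that whenever $i\neq j$ and $\lambda_i=\pm2^h\lambda_j$ with $h\in\Z$, we have $\lambda_i=\lambda_j$ and $a_i\neq a_j$. Then the geometric Tannakian group of $\bigoplus_j\lambda_{j*}\cN_{a_j}$ is $SL_2^J$.
\end{lemma}
\begin{proof}
Put $\cM_j=\lambda_{j*}\cN_{a_j}$. For $k\geqslant1$, the object $\Sym^k\cM_j=\lambda_{j*}\cS_k$ is semisimple, being a finite direct image of a pure perverse sheaf. It is a sheaf placed in degree $-1$, so it has no summand $\delta_1$. Every proper closed subgroup of $SL_2$ has a trivial constituent in some $\Sym^k$ with $k\geqslant1$. Hence the group of $\cM_j$ is $SL_2$. On the image of $\lambda_j$, the sheaf $\cM_j$ is totally wild at infinity and has no Kummer constituent. It is therefore irreducible as a perverse sheaf.

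By the Goursat--Kolchin--Ribet criterion \cite[Proposition 1.8.2]{esde}, it suffices to exclude a Tannakian isomorphism $\cM_i\cong\cM_j*\mathcal E$ with $i\neq j$ and $\dim\mathcal E=1$. Assume that one exists. Taking determinants gives $\mathcal E*\mathcal E\cong\delta_1$, so $\Sym^2\cM_i\cong\Sym^2\cM_j$. Comparing supports, we get $\lambda_i=b\lambda$ and $\lambda_j=b'\lambda$ for a primitive cocharacter $\lambda$. The object $\mathcal E$ is a constituent of $\cM_i*\cM_j$, so it also comes from the image of $\lambda$. By (T3), $\mathcal E=\delta_c$ with $c^2=1$. In characteristic two this means $c=1$.

Consequently, $\langle b\rangle_*\cN_{a_i}\cong\langle b'\rangle_*\cN_{a_j}$. The generic ranks of the two sides are the odd parts of $|b|$ and $|b'|$, so $b/b'=\pm2^h$. By hypothesis, $b=b'$ and $a_i\neq a_j$. Pulling back by $\langle b\rangle$ shows that $\cN_{a_j}$ is the translate of $\cN_{a_i}$ by a root of unity $\zeta$. Comparing the simple poles at $\infty$ and $0$ gives $a_j=a_i\zeta=a_i\zeta^{-1}$. Then $\zeta=1$ and $a_i=a_j$, a contradiction.
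\end{proof}

\subsection{Mixed Moments}
\begin{theorem}
\label{th:ind}
Let $\A_1,\dots,\A_L$ be pairwise distinct Golomb matrices of order $n=2^m-1$, with $w$-linked polynomials and arbitrary seeds. For positive integers $t_1,\dots,t_L$ with sum $t$, put
\begin{equation}
E=\big|\tr(\A_1^{t_1}\cdots\A_L^{t_L})-\beta_{t_1}\cdots\beta_{t_L}\big| .
\end{equation}
\begin{itemize}
\item[(a)] For every integer $H\geqslant1$ with $H^w<P(m)$, we have $E\leqslant(wm)^{C_tH^w}n^{-1/2+C_t/H}$, where $C_t$ depends only on $t$. In particular, $E\leqslant n^{-1/2+o(1)}$ if $t$ is fixed and $w=o(\log P(m))$.
\item[(b)] For every $m\geqslant3$, we have $E\leqslant Cn^{-\delta}$, where $C$ and $\delta>0$ depend only on $t$ and $w$.
\end{itemize}
Thus, for fixed $L$ and $w$, such matrices are jointly asymptotically independent.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to a system.} Write $\A_l=\A(\alpha_l,a_l)$ with roots as in (\ref{eq:link}). If $r_l\equiv\pm2^hr_{l'}\pmod n$, then by (\ref{eq:same}) we can use the same root and the same exponent for both matrices, without changing the weights. We may therefore assume that for $l\neq l'$,
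\begin{equation}
\label{eq:norm}
r_l\equiv\pm2^hr_{l'}\pmod n\quad\Longrightarrow\quad r_l=r_{l'}\ \text{ and }\ a_l\neq a_{l'} .
\end{equation}
Write $r_l\equiv\sum_{b=1}^wd_{lb}2^{k_b}\pmod n$ with $d_{lb}\in\{0,\pm1\}$, using the same digits for equal exponents. Add one more entry $k_0=0$ to $\kk$.

Split each $\A_l^{t_l}$ into $\tr(\A_l^{t_l})\I$ and a centered part, and expand the product. In view of (\ref{eq:sc}), it suffices to bound the product of the centered parts for each non-empty subfamily. Subfamilies satisfy the same hypotheses, so we treat the whole family.

Divide the indices $s=1,\dots,t$ into blocks of sizes $t_l$, and let $l(s)$ be the block containing $s$. Centering a circulant matrix deletes its diagonal. Expand the trace over steps $i_s\in\Z/n$ with total sum zero and non-zero block sums, and substitute $x_s=\alpha_{l(s)}^{i_s}$. By (\ref{eq:link}),
\begin{equation}
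\tr\prod_l\big(\A_l^{t_l}-\tr(\A_l^{t_l})\I\big)=\frac{S}{(2\sqrt n)^t},\qquad
S=\sum_x\psi\Big(\sum_sa_{l(s)}(x_s+x_s^{-1})\Big),
\end{equation}
where $x\in(\F_q^*)^t$ is subject to
\begin{equation}
\prod_sx_s^{r_{l(s)}}=1,\qquad \prod_{s:\,l(s)=l}x_s\neq1\quad(l=1,\dots,L).
\end{equation}
This is the sum of a system with $\nu=t$, with $w+1$ conjugates $X_{s,b}=x_s^{2^{k_b}}$, and with $D\leqslant3tw$. Namely, take $R_2=1$ and $R_0=\prod_sX_{s,0}\prod_l\big(\prod_{l(s)=l}X_{s,0}-1\big)$. Let $R_1/R_0$ be the phase, written in the variables $X_{s,0}$. Let $R_3$ be the binomial obtained from $\prod_{s}\prod_{b\geqslant1}X_{s,b}^{d_{l(s)b}}=1$ by clearing denominators. By Proposition \ref{prop:gen}, both bounds follow once we show that this system has level below $t$. The last assertion of (a) then follows with $H=\lfloor P(m)^{1/(2w)}\rfloor$.

\emph{Step 2: the model is a convolution.} Fix a model of order $v$ over $\F_{q^M}$ as in Definition \ref{def:level}, so that $j_i=\lfloor imM/v\rfloor$ and $\gcd(v,M)=1$. Let $T=\Gm^v$, and let $\mathbf y_i$, $i\in\Z/v$, be its coordinate cocharacters. The map $\Phi$ is an endomorphism of $T$, and $\Phi^h\mathbf y_0=2^{j_h}\mathbf y_h$. Define a character $\rho_l$ of $T$, integers $c_l(h)$, and cocharacters $\lambda_{l,i}$ by
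\begin{equation}
\rho_l(z)=\prod_{b=1}^wz_{u_b}^{d_{lb}2^{e_b}},\qquad
c_l(h)=\langle\rho_l,\Phi^h\mathbf y_0\rangle,\qquad
\lambda_{l,i}=\big(\langle\rho_l,\Phi^h\mathbf y_i\rangle\big)_{h\in[v]}.
\end{equation}
Denote the coordinates of the model by $x_{s,i}$, and put $z_{l,i}=\prod_{l(s)=l}x_{s,i}$. Pulling back the conditions defining $V$ by all the maps $\pi\Phi^h$ gives
\begin{equation}
Z=\Big\{x\in T^t:\ \prod_{l,i}\lambda_{l,i}(z_{l,i})=1,\quad z_{l,i}\neq1\text{ for all }l,i\Big\}.
\end{equation}
Each pullback of the phase involves one index $i$ only. Hence $\cG$ is the Artin--Schreier sheaf of $\sum_{s,i}a_{l(s),i}(x_{s,i}+x_{s,i}^{-1})$, where $a_{l,i}$ is the image of $a_l$ under a field automorphism depending only on $i$.

Let $\iota$ be the inclusion of $\Gm\setminus\{1\}$ in $\Gm$, and put $\cP_{l,i}=\iota_!\iota^*\cN_{a_{l,i}}^{*t_l}$. By proper base change and the K\"unneth formula, $R\Gamma_c(Z,\cG)[tv]$ is the stalk at $1\in T$ of the convolution $K$ of all the $\lambda_{l,i*}\cP_{l,i}$.

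\emph{Step 3: Lemma \ref{lem:product} applies.} We have $c_l(h+v)=q^Mc_l(h)$ and, for $i\in[v]$,
\begin{equation}
2^{j_i}\lambda_{l,i}=\big(c_l(i),\dots,c_l(i+v-1)\big).
\end{equation}
There is an integer $e$ with $j_{u_b}+e_b\equiv k_b+e\pmod m$ for all $b$. Since $q\equiv1\pmod n$, it follows that
\begin{equation}
\label{eq:digits}
\sum_{h\in[v]}c_l(i+h)\equiv\sum_{h\in[v]}c_l(h)=\sum_bd_{lb}2^{j_{u_b}+e_b}\equiv2^er_l\pmod n .
\end{equation}
The right side is a unit, so $\lambda_{l,i}\neq0$.

Suppose that $\lambda_{l,i}$ is a signed power of two times $\lambda_{l',i'}$, with $i'\leqslant i$ in $[v]$. Then $c_l(i+h)=\vartheta c_{l'}(i'+h)$ for all $h\geqslant0$, where $\vartheta=\pm2^g$ with $g\in\Z$. By (\ref{eq:digits}), $r_l\equiv\vartheta r_{l'}\pmod n$. By (\ref{eq:norm}), $r_l=r_{l'}$. Therefore $c_l=c_{l'}$ and $\vartheta\equiv1\pmod n$. For $m\geqslant3$, the residue $-1$ is not a power of two modulo $n$, so $\vartheta$ is an integer power of $q$.

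Iterating the relation $v$ times gives $\vartheta^v=q^{M(i-i')}$. Hence $v$ divides $M(i-i')$, which forces $i=i'$. It follows that $\lambda_{l,i}=\lambda_{l',i'}$, and that $a_{l,i}\neq a_{l',i}$ if $l\neq l'$. By Lemma \ref{lem:product}, the objects $\lambda_{l,i*}\cN_{a_{l,i}}$ have joint group $SL_2^{Lv}$.

\emph{Step 4: weights.} By Lemma \ref{lem:conv}(ii), there is an exact sequence of perverse sheaves
\begin{equation}
0\to\cP'_{l,i}\to\cP_{l,i}\to\cP''_{l,i}\to0,\qquad \cP''_{l,i}=\iota_{!*}\iota^*\cN_{a_{l,i}}^{*t_l}.
\end{equation}
Here $\cP''_{l,i}$ is pure of weight $t_l$, and is geometrically a sum of sheaves $\cS_k$ with $k\geqslant1$. The sheaf $\cP'_{l,i}$ is supported at $1$, with stalk $\mathcal H^{-1}(\cP''_{l,i})_1$, so its weights are less than $t_l$.

Thus $K$ is an iterated extension of the convolutions obtained by choosing $\cP'$ or $\cP''$ in each factor. They are perverse by Lemma \ref{lem:conv}(i), so their stalks lie in non-positive degrees. If some $\cP'$ is chosen, the convolution has weights less than $tv$, and so do its stalks.

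The remaining convolution $K''$ has weights at most $tv$. Weight $tv$ can therefore occur in its stalk at $1$ only in $\mathcal H^0(K'')_1$, which is dual to $\mathrm{Hom}(K'',\delta_1)$. By Step 3, $K''$ corresponds to a sum of non-trivial irreducible representations of $SL_2^{Lv}$. It has no constituent $\delta_1$, and so $\mathcal H^0(K'')_1=0$.

All the weights on $\Hc^*(Z,\cG)$ are therefore less than $tv$, and the system has level below $t$.
\end{proof}

\section{Examples}
\label{sec:ex}
\subsection{Small Prime Factors of $m$}
Let $q=q_0^w$ with $w\geqslant2$, and let $c\in\F_q$ have non-zero trace to $\F_{q_0}$. The norm $x^{1+q_0+\dots+q_0^{w-1}}$ is a product of $w$ conjugates of $x$, and
\begin{equation}
\sum_{x\in\F_q}\psi\big(cx^{1+q_0+\dots+q_0^{w-1}}\big)=1-\frac{q-1}{q_0-1}.
\end{equation}
This has order $q^{1-1/w}$. Taking $w\geqslant3$ shows that square-root cancellation fails for unrestricted $m$. Also, Theorem \ref{th:weil}(b) requires $\delta_w\leqslant1/w$.

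\subsection{The Factor in Front of $\sqrt q$}
Let $p=2$, $s\geqslant2$, $m=4^s+2^s+1$, and $k=2^s+1$. A root $z$ of the separable polynomial $X^k+X+1$ satisfies $z^{2^s}=(z+1)/z$ and $z^{4^s}=1/(z+1)$, so $z^m=1$. This polynomial therefore divides $X^m-1$, and the linear map $Y(x)=x^{2^k}+x^2+x$ has $2^k$ zeros in $\F_q$. By Parseval's identity, some $c\in\F_q$ satisfies
\begin{equation}
\Big|\sum_{x\in\F_q}\psi\big(Y(x)^3+cY(x)\big)\Big|\geqslant2^{k/2}\sqrt q\geqslant2^{\sqrt m/2}\sqrt q .
\end{equation}
The summand is not constant, because the bilinear form of $\Tr(y^3)$ has rank $m-1>2k$ and the image of $Y$ has codimension $k$. Here $w=2$ and $D=6$. If $s$ is a power of $3$, then $2$ has order $3s$ modulo every prime factor of $m$, so $P(m)>3s$. Thus, under the hypothesis $P(m)\to\infty$, the bound $q^{1/2+o(1)}$ cannot be replaced by $O(\sqrt q)$.

\subsection{A Dependent Pair}
Let $m\geqslant6$ be even. At least one of $1+n/3$ and $1+2n/3$ is coprime to $n$; call it $d$. A congruence $d\equiv\pm2^h\pmod n$ would give $3\equiv\pm3\cdot2^h$. Comparing binary expansions would then force $d\equiv1$, which is false. So $\alpha$ and $\alpha^d$ have different non-reciprocal minimal polynomials.

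On the cubes of $\F_q^*$ we have $x^d=x$. On each of the other two cosets, $x^d=\zeta x$ for a primitive cube root of unity $\zeta$. Weil's bound on these two cosets gives
\begin{equation}
\tr\big(\A(\alpha,a)\A(\alpha^d,a)\big)=\frac1{12}+O(n^{-1/2}),
\end{equation}
whereas $\beta_1=0$. The hypothesis of \cite{st} alone is therefore not enough for independence with prescribed seeds.

\section{Conclusions}
\label{sec:conc}
We have shown that Weil's exponent $1/2$ persists for functions of small degree in a few arbitrary Frobenius conjugates, as long as the extension degree has no small prime factors. A power saving holds in every extension degree. For decimations of bounded weight, this gives asymptotic independence of Golomb matrices for all seeds, and a nearly optimal cross-correlation bound when $P(m)\to\infty$. The method does not reach a typical decimation, whose weight is of order $m$. It remains open to determine exactly which pairs of Golomb matrices are asymptotically independent.

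\end{document}
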